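# On Regret with Multiple Best Arms under Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit problems in which the number of arms $n$ may far exceed the horizon $T$ and the number of good arms is *unknown*. For stationary rewards with $m$ tied best arms, Zhu and Nowak (2020) obtained regret of order $(\log T)^{5/2}\,(B+Tn/(mB))$ for any chosen $B\in[\sqrt T,T]$. We remove the stationarity, the ties and the logarithmic factor together. Our algorithm allows an oblivious adversary to choose new reward distributions in every round. Its regret against the *average of the $m$ best arms in hindsight* is $O(B+Tn/(mB))$ for all $m$ simultaneously. This matches the stationary lower bound up to a universal constant, so the stationary and adversarial problems have the same Pareto frontier. The two problems differ under extra information: once rewards can change, knowing the optimal total reward no longer removes the cost of adaptation.

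## 1 Introduction

A learner with more arms than rounds cannot try them all, and can succeed only if good arms are reasonably common. A recommender choosing among millions of items is in this position, and it rarely knows how common the good items are. Zhu and Nowak [17] modeled this by a stationary bandit with $n$ arms, of which an unknown number $m$ are optimal. Their algorithm `MOSS++` takes a parameter $\beta\in[1/2,1]$. Whenever $n/m\le 2T^\alpha$, its regret is at most

$$160\,(\log_2T)^{5/2}\;T^{\min\{\max\{\beta,\,1+\alpha-\beta\},\,1\}}. \tag{1}$$

They also proved that this trade-off between exponents is unavoidable.

The analysis of `MOSS++` relies on stationarity. The algorithm examines many arms early, summarizes them in a mixture, and examines fewer arms later. The appeal of an item changes over time, however, and early observations may say nothing about which items will be best overall. Different good items may even earn their advantage at different times. Our goal is to determine how well one can adapt to an unknown number of good arms when *no* relation between rounds is assumed.

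### 1.1 Contributions and paper organization

Section 2 defines the problem. Section 3 presents the algorithm `Relay` and our main result, Theorem 1, which improves (1) in three ways at once:

1. The reward distributions may change arbitrarily from round to round, provided they are fixed before play.
2. The benchmark is the average of the top $m$ arms, which need not be tied or nearly tied.
3. The factor $(\log T)^{5/2}$ is replaced by a universal constant.

Section 4 combines this with the lower bound of [17]. Up to a constant, every worst-case regret curve attainable on stationary instances is attained by `Relay` on adversarial ones. Section 5 examines extra information, and Section 6 concludes. The proofs are in the Appendix.

### 1.2 Related work

**Many good arms.** Quantile regret was studied in [6], and gap-dependent regret with many optimal arms in [7]. Ji et al. [10, 11] determined the stationary minimax regret for *known* $m$, which is $\Theta(\sqrt{Tn/m})$ when $m\le n/2$ and $T\ge n$. In [11] they leave a constant-factor characterization for unknown $m$ to future work. All of these results concern stationary rewards.

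**Smoothed benchmarks.** Our benchmark is the non-contextual form of the smooth regret of Zhu and Mineiro [16]. They assume that the mean loss is a fixed function in a known class, and their bounds involve the regression regret of that class. Krishnamurthy et al. [12] allow adversarial losses, but compete with a policy class smoothed by prescribed kernels, and their bounds have logarithmic factors. We compete with all distributions of bounded density and pay nothing for the size of this family.

**Adaptivity to unknown parameters.** Hadiji [9] found the Pareto optimal exponents for continuum-armed bandits of unknown smoothness. Lattimore [13] characterized the attainable vectors of per-arm regrets for stochastic bandits, and gave adversarial bounds with a logarithmic loss. His lower bound obstructs the natural approach to our problem, which is to order the arms randomly and seek regret $B+jT/B$ against the $j$-th arm. Such guarantees force regret of order $\sum_{j\le B}T/(B+jT/B)\asymp B\log(T/B)$ against the first arm when $B\ll T$.

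**Techniques.** Several ingredients of our algorithm have precedents. Random-walk tests of fresh arms appear in [5], and randomly timed exploration in [3]. Zhang [15] uses observable credit earned by subroutines to adapt to an unknown number of switches. Our pool uses a variant of the inverse-square weights of INF and Tsallis-INF [1, 18]. Stacking weak learners is the idea of boosting [4], and Ji et al. [11] remove a logarithm through a related contraction across successive epochs. Lemma 2 is in the spirit of the cycle lemma [8].

## 2 Problem statement and notation

An instance is an array of distributions $(\nu_{t,a})_{t\in[T],a\in[n]}$ with means $\mu_t(a)\in[0,1]$, fixed before play. In round $t$ the learner chooses $A_t\in[n]$ and observes a fresh sample $X_t\sim\nu_{t,A_t}$. We assume only that

$$\mathbb E_{X\sim\nu_{t,a}}[\cosh X]\le2 . \tag{2}$$

This holds for the sub-Gaussian noise with variance proxy $1/4$ used in [17], since $e^{1/8}\cosh1<2$. It also holds for arbitrary deterministic rewards in $[0,1]$, which is the oblivious adversarial model of [2]. Condition (2) implies $\mathbb EX^2\le2$ and $\mathbb Ee^{|X|}\le4$.

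For a distribution $q$ on $[n]$, write $\mu_t(q)=\sum_aq(a)\mu_t(a)$ and define

$$R_T(q)=\sum_{t=1}^T\mu_t(q)-\mathbb E\sum_{t=1}^T\mu_t(A_t),\qquad R_{T,m}=\max_{|S|=m}R_T(\mathrm{Unif}(S)).$$

Thus $R_{T,m}$ is the regret against the average of the $m$ arms with the largest total means. On a stationary instance with at least $m$ best arms, it is the ordinary regret.

Let $\pi$ be the uniform distribution on $[n]$. We say that $q$ has *hardness at most $K$* if $q\le K\pi$ pointwise. The uniform distribution on $m$ arms has hardness $n/m$.

**Worst-case regret.** For an algorithm $\mathcal A$, let $\mathfrak R_T(K;\mathcal A)$ be the supremum of $R_T(q)$ over all $n$, all instances and all $q\le K\pi$. Let $\mathfrak R^{\rm st}_T(K;\mathcal A)$ be the supremum of the ordinary regret over the stationary instances of [17] whose number $m$ of best arms satisfies $n/m\le K$. Then $\mathfrak R^{\rm st}_T\le\mathfrak R_T\le T$. The class $\mathcal H_T(\alpha)$ of [17] corresponds to $K=2T^\alpha$.

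## 3 An adaptive algorithm

`Relay` is a stack of copies of a subroutine, `Challenge`. At each step $s$, the subroutine receives a *suggested* arm $b_s$ and tries to improve on it.

Its basic operation is a *duel* for an arm $a$. With probability $1/2$ it plays $a$ and sets $\zeta=X$. Otherwise it plays $b_s$ and sets $\zeta=-X$. Here $X$ is the observed reward, and $\zeta$ is called the *score*. The mean score is $(\mu_s(a)-\mu_s(b_s))/2$, which is also the expected gain of the duel over the suggestion.

`Challenge` has two parts. The *scout* holds at most one candidate arm and tracks its accumulated score in a balance $x$. A candidate whose balance reaches a threshold $W$ is promoted to the *pool*, which exploits promoted arms according to weights $w_j$. An arm promoted several times has several separate entries in the pool.

> **Algorithm 1: `Challenge`**
>
> **Input:** number of steps $N\ge1$ and rate $\gamma\in(0,1]$.
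>
> **Set** $W=1/(8\gamma)$, $\rho=1+1/N$ and $c_s=2N\rho^{2(N-s)}$. Start with no candidate and an empty pool.
>
> **For** $s=1,\dots,N$:
>
> 1. *Propose.* Select the scout with probability $1/2$, pool member $j$ with probability $p_j=w_j^2/c_{s-1}$, and nobody with the remaining probability. If the selected party holds an arm, run a duel for it. Otherwise play $b_s$.
> 2. *Update the scout.*
>    - If there is a candidate, add to $x$ an independent variable with density $\frac12e^{-|z|}$. If the scout was selected, also add $\zeta$.
>    - If there is no candidate, then with probability $\gamma$ launch one, drawing its arm from $\pi$ and its balance from $\mathrm{Exp}(1)$ independently.
> 3. *Check the candidate, if any.* Discard it if $x\le0$ and promote it if $x\ge W$. In both cases the scout becomes idle.
> 4. *Update the pool.* If member $j$ was selected, set $w_j\leftarrow w_j+\zeta+\zeta^2/w_j$. Divide all weights by $\rho$. Then add the promoted arm, if any, with weight $W/2$.
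> 5. *Normalize.* Let $\lambda_s$ be the smallest $\lambda\ge0$ with $\sum_jc_s/(c_s/w_j+\lambda)^2\le1/2$. Set $w_j\leftarrow c_s/(c_s/w_j+\lambda_s)$ for every $j$.

The weights stay positive because $1+y+y^2>0$ for all real $y$. Line 5 ensures that $\sum_jp_j\le1/2$ at the next step.

In `Relay`, each layer supplies the suggestions for the layer above it. All layers make a proposal in every round, but only one of them plays and learns.

> **Algorithm 2: `Relay`**
>
> **Input:** horizon $T$ and budget $B\in[\sqrt T,T]$.
>
> **Set** $\kappa=19/20$, $\gamma_k=\kappa^{-k/2}B/T$ and $L=\min\{k\ge0:\gamma_k\ge1\}$. Let $\theta_k=\kappa^k/20$ for $k<L$, and $\theta_L=\kappa^L$.
>
> Layer $k<L$ runs `Challenge` with $N_k=\lceil\theta_kT\rceil$ and $\gamma_k$, and restarts after every $N_k$ completed steps.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $A_t^L=1$. For $k=L-1,\dots,0$, let $A_t^k$ be the arm that layer $k$ would play in line 1 of Algorithm 1, using suggestion $A_t^{k+1}$ and fresh randomness.
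> 2. Independently draw $J_t$ with $\mathbb P(J_t=k)=\theta_k$, and play $A_t=A_t^{J_t}$.
> 3. If $J_t<L$, layer $J_t$ observes the reward and completes its step. All other layers keep their states unchanged.

### 3.1 Analysis and discussion

We first show that `Challenge` removes a fixed fraction of the regret of any fixed sequence of suggestions. The argument has three parts.

*The scout is often idle.* The noise added to the balance keeps its density below $4\gamma$ at all times, whatever the rewards are. The scout is therefore idle with probability at least $1/2$ at every step.

*The timing of an advantage does not matter.* Summed over all launch times, the probability that an arm is promoted is at least a constant times its total advantage, less $O(W)$. This bound is linear in the advantage. It can therefore be averaged over arms that are good at different times and by different amounts.

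*Promotions pay for themselves.* Launches and discards cost $O(\gamma)$ per step. Each promotion comes with a balance of at least $W$, which covers the expected cost of one more pool member. The size of the pool never enters the bound.

**Proposition 1.** *Fix an instance and suggestions $b_1,\dots,b_{N'}$ with $N'\le N$. For every $q\le K\pi$, the arms played by* `Challenge` *satisfy*

$$\mathbb E\sum_{s=1}^{N'}\big(\mu_s(q)-\mu_s(A_s)\big)\le\frac{19}{20}\sum_{s=1}^{N'}\big(\mu_s(q)-\mu_s(b_s)\big)+250\gamma N+\frac K\gamma .$$

In `Relay`, information passes only from layer $k+1$ to layer $k$, so each layer can treat its suggestions as fixed. Layer $k$ sees a fraction of the rounds proportional to $\kappa^k$, which inflates its error by $\kappa^{-k/2}$. The layers above it shrink that error by $\kappa^k$. The errors thus form a geometric series, and the number of layers does not appear in the result.

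**Theorem 1.** *There is a universal constant $C$ such that, for all $n$, $T$ and $B\in[\sqrt T,T]$,* `Relay` *satisfies*

$$R_T(q)\le C\Big(B+\frac{KT}B\Big)$$

*on every instance, for every $K\ge1$ and every $q\le K\pi$. In particular,*

$$R_{T,m}\le C\Big(B+\frac{Tn}{mB}\Big)\qquad\text{for all }m\in[n].$$

*With $B=T^\beta$ and $n/m\le2T^\alpha$, this gives*

$$R_{T,m}\le3C\,T^{\min\{\max\{\beta,\,1+\alpha-\beta\},\,1\}}.$$

The proof gives $C=10^6$, which we have not tried to reduce. Appendix A.3 treats an unknown horizon.

**Remark 1.** Competing with the top-$m$ average is more demanding than competing with the $m$-th best arm, even for stationary rewards. Bounds of order $B+Tn/(jB)$ against the $j$-th best arm, averaged over $j\le m$, produce a harmonic sum. Theorem 1 avoids this loss.

**Remark 2.** The proof uses $\pi$ only to draw candidates and through the inequality $q\le K\pi$. With integrals in place of sums, it applies to any base distribution on a measurable set of arms.

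For example, let $\pi$ be uniform on $[0,1]^d$. Suppose that the time-averaged mean $\bar\mu$ has a maximizer $x^\star$ with $\bar\mu(x^\star)-\bar\mu(x)\le\|x-x^\star\|_\infty^\sigma$. Taking $q$ uniform on a cube of side $B^{-1/(\sigma+d)}$ containing $x^\star$ gives regret $O(B+TB^{-\sigma/(\sigma+d)})$ against $x^\star$, without knowledge of $\sigma$. For $d=1$ these are the rates of [9], now for adversarial rewards and without logarithms.

## 4 Lower bound and Pareto optimality

Throughout this section, let $F_B(K)=\min\{T,\;B+KT/B\}$.

### 4.1 Lower bound

The matching lower bound already holds on stationary instances. The next statement is a reformulation of Theorem 2 of [17], combined with the classical two-armed bound.

**Theorem 2** (after [17])**.** *For every $T$ and every algorithm $\mathcal A$, there is a $B\in[\sqrt T,T]$ such that*

$$\mathfrak R_T^{\rm st}(K;\mathcal A)\ge2^{-12}F_B(K)\qquad\text{for all }K\ge2.$$

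**Remark 3.** Theorem 1 cannot be extended to adversaries that react to the learner. Take $n=8T$ and a uniformly random set $S$ of $4T$ arms. An arm in $S$ pays $1$ up to and including its first pull, and $0$ afterwards. All other arms pay $0$.

Given any history, an unpulled arm lies in $S$ with probability at most $4/7$. Any learner therefore earns at most $4T/7$ in expectation. At least three quarters of $S$ is never pulled, so the average total reward over $S$ is at least $3T/4$. The expected regret exceeds $T/6$, although the hardness is only $2$.

### 4.2 Pareto optimality

Pareto optimality is defined in [17] through exponents of $T$, which do not detect subpolynomial factors. Theorems 1 and 2 allow a comparison up to constants at each horizon.

**Theorem 3.** *Fix $T$ and an algorithm $\mathcal A$.*

*(i) There is a $B\in[\sqrt T,T]$ for which*

$$\mathfrak R_T(K;\texttt{Relay})\le2^{12}C\;\mathfrak R_T^{\rm st}(K;\mathcal A)\qquad\text{for all }K\ge2.$$

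*(ii) Let $M\ge1$ and $\sqrt T\le B\le2^{-14}T/M$. If $\mathfrak R_T^{\rm st}(K;\mathcal A)\le MF_B(K)$ for all $K\ge2$, then $\mathfrak R_T^{\rm st}(K;\mathcal A)\ge2^{-26}F_B(K)/M$ for all $K\ge2$.*

Part (i) compares `Relay` on adversarial instances, under the stronger benchmark, with an arbitrary algorithm on stationary instances. Part (ii) says that an algorithm within a constant of $F_B$ at every hardness level cannot beat it by more than a constant at any level. The upper restriction on $B$ excludes only curves that are of order $T$ everywhere.

## 5 Learning with extra information

If $m$ is known, we can take $B=\min\{T,\sqrt{Tn/m}\}$ in Theorem 1. Together with the trivial bound $R_{T,m}\le T$, this gives the following.

**Corollary 1.** *Given $m$,* `Relay` *achieves $R_{T,m}\le2C\sqrt{Tn/m}$ on every instance.*

This extends the optimal stationary bound of [11] for $m\le n/2$ to adversarial rewards and to the top-$m$ average.

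Knowledge of the optimal value behaves differently. On stationary instances, Theorem 4 of [17] shows that it permits regret $\widetilde O(\sqrt{KT})$ for all $K$ at once. A single change in the rewards makes this impossible.

**Theorem 4.** *Let $T$ be even, and consider any algorithm that is told $\max_a\sum_t\mu_t(a)$ before play. There is a $B\in[\sqrt{T/2},T/2]$ such that, for every $K\ge2$, its worst-case regret is at least $2^{-13}\min\{T,B+KT/B\}$. This holds over instances that change at most once and in which at least $n/K$ arms are optimal throughout.*

## 6 Conclusion

The cost of not knowing the number of good arms is described, up to universal constants, by the curves $\min\{T,B+KT/B\}$ for $K\ge2$. The same curves apply to stationary rewards with tied best arms and to oblivious adversarial rewards with the top-$m$ average as benchmark. Our constant is large, and a practical algorithm with this guarantee remains to be found. High-probability bounds and the sharp dependence on $n-m$ when almost all arms are good are also left open.

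## A Omitted proofs for Section 3

### A.1 Proof of Proposition 1

We may assume $N'=N$, since appending steps in which all arms pay $0$ changes neither side of the inequality. Define the deterministic quantities

$$g_s(a)=\mu_s(a)-\mu_s(b_s)\in[-1,1],\qquad D_s(a)=\sum_{r=s+1}^Ng_r(a).$$

Thus $D_s(a)$ is the advantage of arm $a$ that remains after step $s$. Let $\Gamma=\mathbb E\sum_sg_s(A_s)$ be the expected gain over the suggestions. With $D_0(q)=\sum_aq(a)D_0(a)$, the proposition is equivalent to

$$\Gamma\ge\tfrac1{20}D_0(q)-250\gamma N-K/\gamma. \tag{3}$$

Only duels contribute to $\Gamma$. Write $\Gamma=\Gamma_{\rm scout}+\Gamma_{\rm pool}$ according to who was selected, and let $\Pi$ be the total number of promotions. By (2), the score of a duel for $a$ at step $s$ satisfies

$$\mathbb E\zeta=g_s(a)/2,\qquad\mathbb E\zeta^2\le2,\qquad\mathbb Ee^{|\zeta|}\le4. \tag{4}$$

The expected gain of that duel is also $g_s(a)/2$.

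Suppose the scout holds arm $a$ at the start of step $s$. Given the entire past, the increment of its balance has the law of

$$\xi_s(a)=\varepsilon\zeta+Z.$$

Here $\varepsilon$ is Bernoulli$(1/2)$, $Z$ has density $\frac12e^{-|z|}$, and $\varepsilon,\zeta,Z$ are independent. This law depends only on $s$ and $a$. It satisfies

$$\mathbb E\xi_s(a)=\frac{g_s(a)}4,\qquad\mathbb E\xi_s(a)^2\le3,\qquad\frac{e^{-y}}4\le\mathbb P(\xi_s(a)\ge y)\le2e^{-y}\quad(y\ge0). \tag{5}$$

The moment bounds follow from (4), $\mathbb EZ=0$ and $\mathbb EZ^2=2$. The lower bound on the tail comes from the event $\{\varepsilon=0,\,Z\ge y\}$. For the upper bound, note that $\mathbb P(Z\ge z)\le\frac12e^{-z}$ for every real $z$. Hence $\mathbb P(\xi_s(a)\ge y)\le\frac12e^{-y}\,\mathbb Ee^{\varepsilon\zeta}\le\frac54e^{-y}$.

**Lemma 1.** *At the start of each step, the scout is idle with probability at least $1/2$. Moreover,*

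$$\Gamma_{\rm scout}\ge W\,\mathbb E\Pi-7\gamma N.$$

*Proof.* Let $f_s(a,x)\,dx$ be the probability that after step $s$ the scout holds arm $a$ with balance in $dx$. Set $f_s(a,x)=0$ outside $(0,W)$. We have $f_0=0$ and, for $0<y<W$,

$$f_s(a,y)=\mathbb E f_{s-1}\big(a,y-\xi_s(a)\big)+\mathbb P(\text{idle at the start of step }s)\,\gamma\pi(a)e^{-y}.$$

If $f_{s-1}(a,\cdot)\le4\gamma\pi(a)$, then (5) gives

$$f_s(a,y)\le4\gamma\pi(a)\,\mathbb P(\xi_s(a)<y)+\gamma\pi(a)e^{-y}\le4\gamma\pi(a).$$

By induction this bound holds for all $s$. The scout is therefore busy with probability at most $4\gamma W=1/2$.

By (4) and (5), $\Gamma_{\rm scout}$ is the expected sum of all balance increments. That sum equals the sum of the candidates' last balances minus the sum of their initial balances. The initial balances have expected total at most $\gamma N$.

A promoted candidate has last balance at least $W$, and a candidate still present at the end has positive balance. A discarded candidate may end below zero. The expected shortfall at step $s$ is

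$$\sum_a\int_0^Wf_{s-1}(a,x)\,\mathbb E\big(-x-\xi_s(a)\big)_+dx\le\sum_a4\gamma\pi(a)\,\frac{\mathbb E\xi_s(a)^2}2\le6\gamma.$$

Adding these contributions proves the second claim. ∎

For the next lemma, fix an arm $a$ and a deadline $v\le N$. For $0\le s\le v$, consider a walk that is at $x$ after step $s$ and has independent increments $\xi_{s+1}(a),\dots,\xi_v(a)$. Let $h_s(x)$ be the probability that it enters $[W,\infty)$ by step $v$ without first entering $(-\infty,0]$. In particular, $h_s=0$ on $(-\infty,0]$ and $h_s=1$ on $[W,\infty)$.

A candidate with arm $a$ launched at step $s$ is promoted by step $v$ with probability

$$u_s(a,v)=\int_0^\infty e^{-x}h_s(x)\,dx.$$

**Lemma 2.** *For every arm $a$ and every $0\le v\le N$,*

$$\sum_{s=1}^vu_s(a,v)\ge\frac18\Big(\sum_{s=1}^vg_s(a)-4W\Big).$$

*Proof.* Write $\xi_s=\xi_s(a)$. The function $h_s-\mathbf 1_{[W,\infty)}$ is bounded and has bounded support. Translation invariance of Lebesgue measure therefore gives

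$$\int_{\mathbb R}\big(h_s(x+z)-h_s(x)\big)dx=z\qquad\text{for every }z\in\mathbb R.$$

The absolute value of the integrand has integral at most $W+|z|$. By Fubini's theorem,

$$\frac{g_s(a)}4=\int_{\mathbb R}\big(\mathbb Eh_s(x+\xi_s)-h_s(x)\big)dx.$$

We split this integral into three parts, writing $I_s=\int_0^Wh_s(x)\,dx\in[0,W]$.

- On $[W,\infty)$ the integrand is nonpositive.
- On $(0,W)$ we have $\mathbb Eh_s(x+\xi_s)=h_{s-1}(x)$, so this part equals $I_{s-1}-I_s$.
- On $(-\infty,0]$ the integral equals $\int_0^\infty\mathbb P(\xi_s\ge y)h_s(y)\,dy$, which is at most $2u_s(a,v)$ by (5).

Hence $g_s(a)/4\le I_{s-1}-I_s+2u_s(a,v)$. Sum over $s\le v$ and use $I_0-I_v\le W$. ∎

For $z>0$, let $\tau_z$ be the first step $s$ at which an arm $a$ with $D_s(a)\ge z$ is promoted, and set $\tau_z=\infty$ if there is none. Since $D_s(a)$ is deterministic, $\tau_z$ is a stopping time.

**Lemma 3.** *If $z>0$ and $\sum_a\pi(a)(D_0(a)-z)_+\ge18/\gamma$, then $\mathbb P(\tau_z\le N)\ge1/5$.*

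*Proof.* Let $S=\{a:D_0(a)>z\}$. For $a\in S$, let $v_a$ be the largest $v$ such that $D_s(a)\ge z$ for all $0\le s\le v$. Since $D_N(a)=0$, we have $v_a<N$ and $D_{v_a+1}(a)<z$. Hence $D_{v_a}(a)<z+1$, and

$$\sum_{s=1}^{v_a}g_s(a)\ge D_0(a)-z-1. \tag{6}$$

Call a candidate *successful* if its arm $a$ lies in $S$ and it is promoted by step $v_a$. The existence of a successful candidate implies $\tau_z\le N$.

Let $U_s$ be the event that a successful candidate is launched at step $s$. Given any history that leaves the scout idle at the start of step $s$, this event has the deterministic probability

$$\sigma_s=\gamma\sum_{a\in S:\,v_a\ge s}\pi(a)\,u_s(a,v_a).$$

By Lemma 2, (6), $4W=1/(2\gamma)$ and $\gamma\le1$,

$$\sigma:=\sum_s\sigma_s\ge\frac\gamma8\sum_{a\in S}\pi(a)\big(D_0(a)-z-1-4W\big)\ge\frac{18-1-1/2}8\ge2.$$

Lemma 1 gives $\sigma_s/2\le\mathbb P(U_s)\le\sigma_s$. So $Y=\sum_s\mathbf 1_{U_s}$ satisfies $\mathbb EY\ge\sigma/2\ge1$.

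Let $r<s$. If the scout is idle at the start of step $s$, then any candidate launched at step $r$ has already left, and the history determines whether $U_r$ occurred. It follows that $\mathbb P(U_r\cap U_s)\le\mathbb P(U_r)\sigma_s\le\sigma_r\sigma_s$. Therefore

$$\mathbb EY^2\le\mathbb EY+\sigma^2\le5(\mathbb EY)^2.$$

By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/5$. ∎

**Lemma 4.** *Let $\Lambda=\sum_s\lambda_s$. For every $z>0$,*

$$\Gamma_{\rm pool}\ge\frac\rho2\mathbb E\Lambda-W\,\mathbb E\Pi\qquad\text{and}\qquad\frac\rho2\mathbb E\Lambda\ge\frac z4\,\mathbb P(\tau_z\le N)-240\gamma N.$$

*Proof.* We use $\rho\le2$, $c_s=c_{s-1}/\rho^2$ and $2N\le c_s\le2e^2N\le15N$. The pool has at most $N$ members. Its normalized weights are at most $\sqrt{c_0/2}$, and $\lambda_s\le\sqrt{2Nc_0}$. Together with (7) and (8) below, these bounds make all expectations in the proof finite.

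*One update.* Consider a member with arm $a$ and weight $w$ at the start of step $s$. Let $p=w^2/c_{s-1}$ be its selection probability, and call $d=c_{s-1}/w$ its *slack*. Put $y=\zeta/w$ if the member is selected and $y=0$ otherwise. Let $\mathbb E_s$ denote expectation given the history before step $s$. By (4),

$$\mathbb E_sy=\frac{p\,g_s(a)}{2w}=\frac{g_s(a)}{2d},\qquad\mathbb E_sy^2\le\frac{2p}{w^2}\le\frac1N.$$

After line 4 of Algorithm 1, the weight is $w'=w(1+y+y^2)/\rho$. Thus

$$\mathbb E_sw'\le w+\frac{p\,g_s(a)}{2\rho}. \tag{7}$$

The corresponding slack is $d'=c_s/w'=d/\big(\rho(1+y+y^2)\big)$. Since $(1+y+y^2)(1-y+y^2)=1+y^2+y^4\ge1$,

$$\mathbb E_sd'\le\frac d\rho\,\mathbb E_s(1-y+y^2)\le d-\frac{g_s(a)}{2\rho}. \tag{8}$$

Line 5 then adds $\lambda_s$ to every slack.

*First inequality.* We track the total weight of the pool. If $\lambda_s>0$, line 5 lowers it by

$$\sum_j\Big(\frac{c_s}{d_j'}-\frac{c_s}{d_j'+\lambda_s}\Big)\ge\lambda_s\sum_j\frac{c_s}{(d_j'+\lambda_s)^2}=\frac{\lambda_s}2,$$

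where the sums include any member just added. Each promotion raises the total weight by $W/2$. Also, $\Gamma_{\rm pool}=\mathbb E\sum_s\sum_jp_j\,g_s(a_j)/2$, where $a_j$ is the arm of member $j$. The total weight starts at zero and stays nonnegative, so (7) gives

$$0\le\frac{\Gamma_{\rm pool}}\rho+\frac W2\mathbb E\Pi-\frac12\mathbb E\Lambda.$$

Multiplying by $\rho$ and using $\rho\le2$ proves the first inequality.

*Second inequality.* Write $\tau=\tau_z$. On $\{\tau\le N\}$, follow the member added at step $\tau$, and let $a$ be its arm. It enters with slack $2c_\tau/W\le240\gamma N$.

For each $s$, apply (8) on the event $\{\tau<s\}$, which is determined before step $s$. Summing over $s$ and using that the final slack is nonnegative, we get

$$0\le\mathbb E\Big[\mathbf 1\{\tau\le N\}\Big(240\gamma N+\sum_{s\ge\tau}\lambda_s-\frac{D_\tau(a)}{2\rho}\Big)\Big]\le240\gamma N+\mathbb E\Lambda-\frac z{2\rho}\mathbb P(\tau\le N).$$

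Multiplying by $\rho/2\le1$ proves the second inequality. ∎

*Proof of Proposition 1.* Add the bounds on $\Gamma_{\rm scout}$ and $\Gamma_{\rm pool}$ from Lemmas 1 and 4. The terms in $\mathbb E\Pi$ cancel, leaving

$$\Gamma\ge\frac\rho2\mathbb E\Lambda-7\gamma N. \tag{9}$$

Set $z=D_0(q)-18K/\gamma$. If $z\le0$, then (9) gives $\Gamma\ge-7\gamma N\ge z/20-247\gamma N$. If $z>0$, then $q\le K\pi$ implies

$$\sum_a\pi(a)(D_0(a)-z)_+\ge\frac1K\sum_aq(a)(D_0(a)-z)=\frac{18}\gamma.$$

In that case Lemma 3, Lemma 4 and (9) again give $\Gamma\ge z/20-247\gamma N$. Substituting the value of $z$ yields (3). ∎

### A.2 Proof of Theorem 1

Fix $q\le K\pi$. For $0\le k\le L$, let

$$r_k=\mathbb E\sum_{t=1}^T\big(\mu_t(q)-\mu_t(A_t^k)\big)$$

be the regret of the proposals of layer $k$ over all rounds. The index $J_t$ is independent of all proposals in round $t$. Hence, for all $j$ and $k$,

$$\mathbb E\sum_{t:\,J_t=k}\big(\mu_t(q)-\mu_t(A_t^j)\big)=\theta_kr_j. \tag{10}$$

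In particular, $R_T(q)=\sum_{k=0}^L\theta_kr_k$.

*One layer.* Realize the rewards as a table of independent variables $X_{t,a}\sim\nu_{t,a}$, and give each layer its own independent randomness. Fix $k<L$. Condition on $J_1,\dots,J_T$, on the randomness of the layers with index greater than $k$, and on the rows $X_{t,\cdot}$ with $J_t>k$.

Those layers use no other information, so every suggestion $A_t^{k+1}$ is now fixed. The randomness of layer $k$ and the rows with $J_t=k$ keep their original laws. On its own rounds, each copy of `Challenge` in layer $k$ therefore meets the hypotheses of Proposition 1.

Let $T_k=|\{t:J_t=k\}|$. The number of copies that take at least one step is $\lceil T_k/N_k\rceil$, whose expectation is at most $1+\theta_kT/N_k\le2$. Sum Proposition 1 over these copies, take expectations and apply (10):

$$\begin{aligned}\theta_kr_k&\le\kappa\theta_kr_{k+1}+2\big(250\gamma_kN_k+K/\gamma_k\big)\\&\le\kappa\theta_kr_{k+1}+502\big(\gamma_k\theta_kT+K/\gamma_k\big).\end{aligned}$$

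The second line uses $N_k\le\theta_kT+1$ and $\gamma_k\le1\le K/\gamma_k$. Divide by $\theta_k=\kappa^k/20$ and substitute $\gamma_k=\kappa^{-k/2}B/T$ to obtain

$$r_k\le\kappa r_{k+1}+\kappa^{-k/2}\Psi,\qquad\text{where }\Psi=502\,(B+20KT/B). \tag{11}$$

*All layers.* We claim that $\kappa^{k/2}r_k\le40\Psi$ for all $k\le L$. Since $\gamma_L\ge1$ and $r_L\le T$, we have $\kappa^{L/2}r_L\le B$, so the claim holds at $L$. If it holds at $k+1$, then (11) and $\sqrt\kappa\le39/40$ give

$$\kappa^{k/2}r_k\le\sqrt\kappa\cdot40\Psi+\Psi\le40\Psi.$$

Consequently,

$$R_T(q)=\sum_{k<L}\frac{\kappa^k}{20}r_k+\kappa^Lr_L\le2\Psi\sum_{k\ge0}\kappa^{k/2}+B\le80\Psi+B\le10^6\Big(B+\frac{KT}B\Big).$$

The bound on $R_{T,m}$ follows by taking $q$ uniform on the top $m$ arms. The last statement of the theorem also uses $R_{T,m}\le T$. ∎

### A.3 Anytime version

Fix $\beta\in[1/2,1)$. For $i=0,1,\dots$, run a fresh copy of `Relay` with horizon $2^i$ and budget $2^{i\beta}$.

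**Corollary 2.** *For every $T$, every instance and every $q\le K\pi$, this algorithm satisfies*

$$R_T(q)\le\frac{2C}{1-\beta}\big(T^\beta+KT^{1-\beta}\big).$$

*Proof.* Epoch $i$ starts in round $2^i$, and regret against a fixed $q$ is additive over epochs. Theorem 1 applies to an unfinished epoch after we complete it with rounds in which all arms pay $0$. Thus

$$R_T(q)\le C\sum_{i:\,2^i\le T}\big(2^{i\beta}+K2^{i(1-\beta)}\big).$$

For $0<x\le1$, we have $\sum_{2^i\le T}2^{ix}\le T^x/(1-2^{-x})\le2T^x/x$. Apply this with $x=\beta$ and $x=1-\beta$, and use $\beta\ge1-\beta$. ∎

## B Omitted proofs for Section 4

### B.1 Proof of Theorem 2

We use two published results.

**(a)** [14, Theorem 15.2]. For every algorithm and every $T\ge1$, some two-armed Gaussian bandit with unit variance and means in $[0,1]$ causes regret at least $\sqrt T/27$. Halving the rewards gives $\mathfrak R_T^{\rm st}(2;\mathcal A)\ge\sqrt T/54$.

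**(b)** [17, Theorem 2, with $\alpha'=0$]. Let $x=T^\alpha$ with $0<\alpha\le1$. Suppose that $x\le B$ and $\lfloor x\rfloor-1\ge\max\{x/4,2\}$. If $\mathfrak R_T^{\rm st}(2;\mathcal A)\le B$, then $\mathfrak R_T^{\rm st}(2x;\mathcal A)\ge2^{-10}Tx/B$.

Take $B=\max\{\sqrt T,\mathfrak R_T^{\rm st}(2;\mathcal A)\}\le T$ and fix $K\ge2$. By (a) and monotonicity in $K$, we have $\mathfrak R_T^{\rm st}(K;\mathcal A)\ge B/54$.

Let $x=\min\{K/2,B\}$. If $x\ge4$, then (b) applies and gives $\mathfrak R_T^{\rm st}(K;\mathcal A)\ge2^{-10}Tx/B$. If $x<4$, the same inequality holds because $2^{-10}Tx/B\le2^{-8}B\le B/54$. Hence

$$\mathfrak R_T^{\rm st}(K;\mathcal A)\ge2^{-11}\max\big\{B,\min\{T,KT/B\}\big\}\ge2^{-12}F_B(K).\qquad∎$$

### B.2 Proof of Theorem 3

For (i), take $B$ from Theorem 2. Theorem 1 and the trivial bound $T$ give $\mathfrak R_T(K;\texttt{Relay})\le CF_B(K)$, and the claim follows.

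For (ii), let $B'$ be the budget that Theorem 2 assigns to $\mathcal A$. Then $F_{B'}(K)\le2^{12}MF_B(K)$ for all $K\ge2$. Put $M'=3\cdot2^{12}M$, so that $M'B<T$.

We have $F_B(K)\le3B$ both at $K=2$ and at $K=2B^2/T\ge2$. The first choice gives $B'\le M'B$. The second gives $\min\{T,2B^2/B'\}\le M'B<T$, and hence $B'\ge B/M'$. These two bounds imply $F_{B'}\ge F_B/M'$. Therefore

$$\mathfrak R_T^{\rm st}(K;\mathcal A)\ge2^{-12}F_B(K)/M'\ge2^{-26}F_B(K)/M.\qquad∎$$

## C Omitted proofs for Section 5

### C.1 Proof of Theorem 4

Take any stationary instance with horizon $T/2$ and best mean $\mu_\star$. Extend it by $T/2$ rounds in which every arm pays $1-\mu_\star$. The original best arms are optimal throughout, and the added rounds contribute no regret. The optimal total reward is $T/2$, whichever instance we started from.

The given algorithm thus receives the same extra information on all of these instances. Its first $T/2$ rounds define an algorithm for stationary instances that uses no extra information and has the same regret. Theorem 2 at horizon $T/2$ provides a $B\in[\sqrt{T/2},T/2]$ such that, for all $K\ge2$, the worst-case regret is at least

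$$2^{-12}\min\Big\{\frac T2,\;B+\frac{KT}{2B}\Big\}\ge2^{-13}\min\Big\{T,\;B+\frac{KT}B\Big\}.\qquad∎$$
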